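\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{parskip}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\df}{{\rm df}}
\newcommand{\sign}{{\rm sign}}
\newcommand{\eop}{\hfill $\Box$}

\begin{document}

\centerline{\Large How much can noise help the Lasso?}

\vskip .1in
\centerline{Claude. Autonomous unpublished manuscript}

{\bf Abstract} Lower bounds for the prediction error of the Lasso are often computed without noise, on the grounds that noise should only make matters worse. We determine how far this is true for Gaussian noise and arbitrary fixed design with $p$ variables. Noise can reduce the mean prediction error by a factor $(1+o(1))\log p$, also for normalized design and the usual tuning parameters, and it can never reduce it by more. In terms of the sample size $n$ the largest factor is $(1+o(1))\sqrt n/2$. If the betamin condition of the noiseless problem holds with a factor $(2+o(1))\log p$ to spare, then noise does not help at all, and the constant $2$ cannot be improved. The main tool is a sharp inequality between the degrees of freedom of the Lasso and its variance.

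\section{Introduction}

Let $X\in\R^{n\times p}$, $\beta^0\in\R^p$ and $\lambda>0$ be fixed, and let $Y=X\beta^0+\epsilon$, where the entries of $\epsilon$ are independent and $\mathcal N(0,1/n)$-distributed. The noisy and the noiseless Lasso are
$$\hat\beta\in\arg\min_{\beta}\Big\{\|Y-X\beta\|_2^2+2\lambda\|\beta\|_1\Big\},$$
$$\beta^*\in\arg\min_{\beta}\Big\{\|X(\beta-\beta^0)\|_2^2+2\lambda\|\beta\|_1\Big\}.$$
We compare their prediction errors
$$\cR:=\EE\|X(\hat\beta-\beta^0)\|_2^2,\qquad \cB:=\|X(\beta^*-\beta^0)\|_2^2 .$$
In \cite{vdG17}, $\cB$ is calculated for a series of designs to show that the compatibility constant is needed in bounds for the Lasso. Leaving out the noise is motivated there by the expectation that noise does not improve the Lasso. This raises the question of the present paper: {\it how large can $\cB/\cR$ be, and when is it at most one?}

The earlier results that we know of need a well-behaved design or a very large signal. Theorems 2.1 and 2.2 of \cite{vdG17} show that the noisy error is close to $\cB$ when $\lambda$ is above the noise level and the largest eigenvalue of $X^TX$, or of an approximation to it, is $o(n\lambda^2)$. This is carried over to Gaussian random design in \cite{vdG18}. For fixed design, Theorem 7.1 of that paper has a lower bound for $\lambda$ above the noise level. It uses a weighted compatibility constant and a betamin condition that has to hold for a whole family of weights. \cite{Bellec18} shows for every design and every $\lambda$ that the noiseless error is asymptotically a lower bound when $\beta^0$ tends to infinity along a ray. His result allows general noise, and the signal strength it requires depends on the noise level.

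We will show that, with no condition on $X$, $\beta^0$ or $\lambda$,
\begin{equation}\label{main.equation}
\cB\le \min\Big\{\log p+\cO(\log\log p),\ \frac{\sqrt n+3}{2}\Big\}\,\cR .
\end{equation}
Both terms in the minimum are asymptotically attained, including their constants. So noise can help by an unbounded factor, but every noiseless lower bound survives up to a logarithm.

The exact noiseless results in \cite{vdG17,vdG18} mostly assume a betamin condition: each active coefficient is at least as large as the amount by which the Lasso shrinks it. We measure the room that is left in this condition.

\begin{definition}
Let $M>1$. We say that $\beta^0$ has margin $M$ if for some noiseless solution $\beta^*$
$$|\beta_j^0|\ge M|\beta^*_j-\beta^0_j|\quad\mbox{for all $j$ with }\beta_j^0\ne0 .$$
By convention, every $\beta^0$ has margin $1$.
\end{definition}

For $1\le M<2\log p$ and $\log p=o(\sqrt n)$, the smallest possible value of $\cR/\cB$ under margin $M$ turns out to be
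$$(1+o(1))\,\frac{M}{\log p}\Big(1-\frac{M}{4\log p}\Big).$$
From $M=(2+o(1))\log p$ onwards, $\cR\ge\cB$ holds without any remainder term.

\subsection{Notation}

The columns of $X$ are $X_j$. We write $S_0:=\{j:\beta_j^0\neq0\}$ and $s_0:=|S_0|$. Throughout, $p\ge3$, and we allow $X$ to have fewer than $p$ columns. As in \cite{vdG17}, a design is called {\it fair} if its columns have length one and no two of them are proportional.

The fits $X\hat\beta$ and $X\beta^*$ are unique even if the coefficients are not. The variance and the degrees of freedom of the Lasso are
$$\cV:=\EE\|X\hat\beta-\EE X\hat\beta\|_2^2,\qquad \df:=n\,\EE\,\epsilon^TX\hat\beta .$$
It is known that $\df$ is the expected rank of the set of selected columns (\cite{ZHT07}, \cite{TT12}).

Let $\ell>3$ be the solution of $\ell-\log\ell=1+\log p$, and set
$$G_p:=\frac{\ell+1/2}{1-v^{-1}\log(1+v)},\qquad v:=\frac{2\ell-1}{6}.$$
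Then $G_p>3$ and $G_p=\log p+4\log\log p+\cO(1)$. We write $a\sim b$ if $a/b\to1$.

\subsection{Organization of the paper}

Section \ref{df.section} compares $\df$ with $\cV$. Section \ref{lower.section} deduces lower bounds for $\cR$ in terms of $\cB$ and in terms of the compatibility constant. Section \ref{example.section} shows in an explicit example how noise can remove the bias. In Section \ref{tight.section} we establish that the lower bounds are tight. All proofs are in Section \ref{proofs.section}.

\section{The variance and the degrees of freedom}\label{df.section}

Noise helps when it moves the mean of $X\hat\beta$ from $X\beta^*$ towards $X\beta^0$ while adding little variance. Our first lemma says that such a move costs degrees of freedom.

\begin{lemma}\label{basic.lemma}
Suppose $\beta^0$ has margin $M\ge1$. Let $r^*:=X(\beta^0-\beta^*)$ and $\bar\Delta:=\EE X(\hat\beta-\beta^0)$. Then $\|X\beta^0\|_2^2\ge M^2\cB$ and
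$$(\bar\Delta+r^*)^T(\bar\Delta+Mr^*)\le \frac{\df}{n}-\cV .$$
In particular, $\cV\le\EE\|X(\hat\beta-\beta^*)\|_2^2\le\df/n$.
\end{lemma}

Degrees of freedom in turn cost variance. This is the central result.

\begin{theorem}\label{df.theorem}
For all $X$, $\beta^0$ and $\lambda>0$ with $\df\ge1/2$ it holds that
$$\frac{\df}{n}\le G_p\,\cV .$$
\end{theorem}

Thus the expected size of the selected model and $n\cV$ determine each other up to a factor of about $\log p$, whatever the eigenvalues of the design.

\begin{remark}
The proof combines Stein's formula with a union bound over the selected sets. \cite{BZ21} use these two tools to study the size of the Lasso model. Together with the Cauchy--Schwarz inequality they lead to a factor of about $2\log p$. To obtain the sharp factor we decrease the noise level continuously, and at the same time move the signal so that the mean residual stays fixed. Along this path the derivative of $\cV$ is an exact multiple of $\df$, and the derivative of $\df$ can be bounded by $\df$ itself.
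\end{remark}

\section{Lower bounds for the noisy case}\label{lower.section}

For $M\ge1$ define
\begin{align*}
\rho_p(M)&:=\min_{0\le x\le1}\Big\{x^2+\frac{(1-x)(M-x)}{G_p-1}\Big\}\\
&\phantom{:}=\begin{cases}\dfrac{M-(M+1)^2/(4G_p)}{G_p-1}& \mbox{if } M\le 2G_p-1,\\[2mm] 1&\mbox{if } M\ge 2G_p-1.\end{cases}
\end{align*}
Note that $\rho_p(1)=1/G_p$.

\begin{theorem}\label{lower.theorem}
Let $X$ and $\lambda>0$ be arbitrary and let $\beta^0$ have margin $M\ge 1$. Then
$$\cR\ge\rho_p(M)\,\cB .$$
In particular $\cB\le G_p\cR$ for every $\beta^0$, and $\cB\le\cR$ if $\beta^0$ has margin $2G_p-1$.
\end{theorem}

The second bound in (\ref{main.equation}) does not depend on the number of variables.

\begin{theorem}\label{n.theorem}
For all $X$, $\beta^0$ and $\lambda>0$,
$$\cB\le\frac{\sqrt n+3}{2}\,\cR .$$
\end{theorem}

\begin{remark}
By rescaling, both theorems hold for every noise variance. They also give bounds in probability. Indeed, $\|X(\hat\beta-\beta^0)\|_2$ is a $1$-Lipschitz function of $\epsilon$. By Gaussian concentration it is at least $\sqrt{\cR}-(1+\sqrt{2\log(1/\alpha)})/\sqrt n$ with probability at least $1-\alpha$.
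\end{remark}

We apply Theorem \ref{lower.theorem} to the version of the compatibility constant used in \cite{DHL17} and \cite{vdG18}, which is
$$\hat\kappa^2(S_0):=\min\Big\{s_0\|Xb\|_2^2:\ \sum_{j\in S_0}|b_j|-\sum_{j\notin S_0}|b_j|=1\Big\}.$$

\begin{corollary}\label{comp.corollary}
Suppose $\hat\kappa^2(S_0)>0$ and let $b^*$ attain this minimum. Assume that for some $M\ge1$
$$\beta_j^0b_j^*\ge0,\qquad|\beta_j^0|\ge M\,\frac{\lambda s_0|b_j^*|}{\hat\kappa^2(S_0)},\qquad j\in S_0 .$$
Then
$$\EE\|X(\hat\beta-\beta^0)\|_2^2\ge\rho_p(M)\,\frac{\lambda^2s_0}{\hat\kappa^2(S_0)} .$$
\end{corollary}

For $M=1$ this is essentially the betamin condition under which \cite{vdG18} shows that $\cB=\lambda^2s_0/\hat\kappa^2(S_0)$. For $M=2G_p-1$, this noiseless value is itself a lower bound in the noisy case, at every noise level and for every $\lambda$.

\section{A design for which noise helps}\label{example.section}

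Let $U,V_1,\ldots,V_m$ be unit vectors with $U^TV_j=0$ for all $j$. For $\delta>0$ and $b>0$ we take $s_0=2$ and
\begin{equation}\label{design.equation}
X_{2j-1}=\delta U+V_j,\quad X_{2j}=\delta U-V_j\quad(j=1,\ldots,m),\qquad \beta_1^0=\beta_2^0=\frac{b}{2\delta},
\end{equation}
so that $X\beta^0=bU$. All columns have the same length, so normalizing them only rescales $\lambda$ and $\beta^0$. For $\delta<1$ the design consists of copies of the negatively correlated pair of \cite{vdG17}. For $\delta=1$ and orthonormal $V_j$ it is the design with which \cite{DHL17} show that the Lasso can have a slow rate. Here it serves the opposite purpose.

\begin{lemma}\label{example.lemma}
In (\ref{design.equation}), let the $V_j$ be orthonormal and $b\ge\lambda/\delta$. Then $\cB=\lambda^2/\delta^2$. Let $\gamma_j:=\sign(V_j^T\epsilon)(|V_j^T\epsilon|-\lambda)_+$. Whenever $\delta\|\gamma\|_1\ge|b+U^T\epsilon|$ we have
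$$\|X(\hat\beta-\beta^0)\|_2^2=(U^T\epsilon)^2+\|\gamma\|_2^2 .$$
\end{lemma}

The bias has disappeared. The variables that enter because of the noise can represent the signal at no extra cost in the penalty.

The size of the gain can be guessed as follows. Take $b=\lambda/\delta$ with $\delta$ as small as the lemma permits. Then $\cB$ is about $\lambda\|\gamma\|_1$. The non-zero $|\gamma_j|$ are roughly exponential with mean $1/(n\lambda)$, so $\|\gamma\|_2^2$ is about $2\|\gamma\|_1/(n\lambda)$. The ratio is $n\lambda^2/2$, which can be close to $\log m$. The next section makes this rigorous, also for $m$ much larger than $n$.

\begin{remark}
Lemma \ref{example.lemma} holds for every noise vector. It shows that sub-Gaussian tails do not suffice for Theorem \ref{lower.theorem}. Let $U,V_1,\ldots,V_m$ be the standard basis of $\R^n$ and let $\epsilon_i=\pm1/\sqrt n$ be random signs. Choose $\sqrt n\lambda=1-1/\sqrt m$, and $\delta=\lambda/b$ with $b(b+1/\sqrt n)=\lambda\sqrt{m/n}$. Then $\cR=2/n$ and $\cB\sim1/\sqrt n$, although $p<2n$.
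\end{remark}

\section{Tightness of the lower bounds}\label{tight.section}

In this section $n\to\infty$ and $p\to\infty$, and $M$ may depend on $n$. All designs have $n$ rows and at most $p$ columns.

\begin{theorem}\label{tight.theorem}
Suppose $\log p=o(\sqrt n)$ and $1\le M<2\log p$. There are fair designs, tuning parameters $\lambda$ and vectors $\beta^0$ with $s_0=2$ and margin $M$ such that
\begin{equation}\label{tight.equation}
\frac{\cR}{\cB}\sim\rho_p(M)\sim\frac{M}{\log p}\Big(1-\frac{M}{4\log p}\Big).
\end{equation}
\end{theorem}

For $M=1$ we get $\cB\sim\cR\log p$. For $M=c\log p$ with $0<c<2$ we get $\cR/\cB\to1-(1-c/2)^2<1$. Hence $2\log p$ is asymptotically the smallest margin which guarantees that noise does not help.

The effect is not caused by a tuning parameter that is too small.

\begin{theorem}\label{lambda.theorem}
Suppose $\log p=o(n^{1/3})$ and $1\le M<2\log p$. Let $\lambda>0$ be any given sequence with $\lambda=\cO(\sqrt{\log p/n})$. There are fair designs and vectors $\beta^0$ with $s_0\le4$ and margin $M$ for which (\ref{tight.equation}) holds.
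\end{theorem}

For instance, $\lambda$ may be any fixed multiple of $\sqrt{2\log p/n}$. So the eigenvalue condition in \cite{vdG17} cannot simply be dropped, even if one only wants a lower bound.

Finally, Theorem \ref{n.theorem} is tight when $p$ is very large.

\begin{theorem}\label{largep.theorem}
Suppose $\log p/\sqrt n\to\infty$. There are fair designs, tuning parameters $\lambda$ and vectors $\beta^0$ with $s_0=2$ such that $\cB/\cR\sim\sqrt n/2$.
\end{theorem}

{\bf Asymptotics} The supremum of $\cB/\cR$ is non-decreasing in $p$. Since Theorem \ref{tight.theorem} holds along all sequences, there is a $c>0$ such that the supremum exceeds $(\log p)/2$ for $1/c\le\log p\le c\sqrt n$. It is therefore of order $\min\{\log p,\sqrt n\}$ however $n$ and $p$ tend to infinity. We have not determined its constant in the boundary case $\log p\asymp\sqrt n$.

\section{Proofs}\label{proofs.section}

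We multiply $Y$, $\beta^0$ and $\lambda$ by $\sqrt n$, so that {\it from now on $\epsilon$ is standard Gaussian}. This multiplies $\cB$, $\cR$ and $\cV$ by $n$ and does not change margins. We now have $\df=\EE\,\epsilon^TX\hat\beta$. We assume $X\ne0$, the other case being trivial.

Write $f^0:=X\beta^0$ and
$$K:=\{r\in\R^n:\ \|X^Tr\|_\infty\le\lambda\}.$$
The KKT conditions say that $\beta$ is a Lasso solution for the response $y$ if and only if
\begin{equation}\label{KKT.equation}
r:=y-X\beta\in K\quad\mbox{and}\quad r^TX\beta=\lambda\|\beta\|_1 .
\end{equation}
Let $f(y)$ be the fit, $r(y):=y-f(y)$ the residual, and $\hat f:=f(Y)$. We use the following facts from \cite{TT12}. The residual $r(y)$ is the projection of $y$ on $K$, and $r$ and $f$ are $1$-Lipschitz. For almost every $y$, the map $f$ is affine near $y$, and its derivative $P(y)$ is the orthogonal projection on the span of $\{X_j:|X_j^Tr(y)|=\lambda\}$. In particular $P(y)f(y)=f(y)$. Stein's formula gives, for $\mu\in\R^n$ and $s>0$,
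\begin{equation}\label{Stein.equation}
\EE f(\mu+s\epsilon)\epsilon^T=s\,\EE P(\mu+s\epsilon).
\end{equation}

\subsection{Proofs for Section \ref{df.section}}

{\bf Proof of Lemma \ref{basic.lemma}.} Let $\tilde\beta:=\beta^0+M(\beta^*-\beta^0)$. If $\tilde\beta_j\ne0$, then $\beta_j^*$ is non-zero and has the same sign. This is clear if $M=1$ or $j\notin S_0$, and otherwise it follows from the margin condition. Hence $r^{*T}X\tilde\beta=\lambda\|\tilde\beta\|_1$. Since $X\tilde\beta=f^0-Mr^*$, we obtain
$$(r-r^*)^T(f^0-Mr^*)\le0\qquad\mbox{for all }r\in K .$$
The choice $r=0$ gives $M\cB\le r^{*T}f^0$, and so $\|f^0\|_2^2\ge M^2\cB$.

Now let $\Delta:=\hat f-f^0$ and choose $r=r(Y)=\epsilon-\Delta$. By (\ref{KKT.equation}) we also have $(r(Y)-r^*)^T\hat f\ge0$. Subtracting the two inequalities yields
$$(\Delta+r^*)^T(\Delta+Mr^*)\le\epsilon^T(\Delta+Mr^*).$$
Take expectations. The last claim is the case $M=1$, because $\Delta+r^*=X(\hat\beta-\beta^*)$. \eop

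For Theorem \ref{df.theorem} we need two auxiliary lemmas.

\begin{lemma}\label{path.lemma}
Let $\nu:=\EE\, r(Y)$. There is a smooth map $\mu:(0,\infty)\to\R^n$ with $\mu(1)=f^0$ and $\EE\, r(\mu(s)+s\epsilon)=\nu$ for all $s>0$.
\end{lemma}

{\bf Proof of Lemma \ref{path.lemma}.} The set $K$ has non-empty interior, and there $r(y)=y$ and $P(y)=0$. So $r(Y)$ lies in the interior with positive probability, and therefore $K$ contains a ball of some radius $\eta>0$ around $\nu$.

The function $H(y):=\max_{r\in K}\{r^Ty-\|r\|_2^2/2\}$ is convex with gradient $r(y)$. Consider
$$\mu\mapsto\EE H(\mu+s\epsilon)-\nu^T\mu .$$
As a Gaussian convolution, it is smooth in $(\mu,s)$ for $s>0$. Its Hessian in $\mu$ is $I-\EE P(\mu+s\epsilon)$, which is positive definite because $P=0$ with positive probability. By Jensen's inequality the function is at least
$$H(\mu)-\nu^T\mu\ge\eta\|\mu\|_2-(\|\nu\|_2+\eta)^2/2 .$$
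It thus has a unique stationary point $\mu(s)$, and $\mu(1)=f^0$. Smoothness follows from the implicit function theorem. \eop

\begin{lemma}\label{union.lemma}
Fix $w\in\R^n$. For a set $T$ of indices let $Q_T$ be the projection on the span of $w$ and $\{X_j\}_{j\in T}$. Then for every random set $S$
$$\EE\|Q_S\epsilon\|_2^2\le2\ell\,\EE|S|+3 .$$
\end{lemma}

{\bf Proof of Lemma \ref{union.lemma}.} We have
$$\|Q_S\epsilon\|_2^2\le\|Q_\emptyset\epsilon\|_2^2+2\ell|S|+\sum_{T\ne\emptyset}\big(\|Q_T\epsilon\|_2^2-2\ell|T|\big)_+ .$$
The first term has mean at most $1$. For $T\neq\emptyset$, $\|Q_T\epsilon\|_2^2$ is chi-squared with at most $2|T|$ degrees of freedom. Let $\theta:=(1-1/\ell)/2\ge1/3$. From $u_+\le\exp[\theta u-1]/\theta$ and the definition of $\ell$,
$$\EE\big(\|Q_T\epsilon\|_2^2-2\ell|T|\big)_+\le\frac3{\rm e}\big(\ell\exp[1-\ell]\big)^{|T|}=\frac3{\rm e}\,p^{-|T|}.$$
The sum over $T\ne\emptyset$ is at most $3((1+1/p)^p-1)/{\rm e}<2$. \eop

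{\bf Proof of Theorem \ref{df.theorem}.} With $\mu(s)$ from Lemma \ref{path.lemma}, put $f_s:=f(\mu(s)+s\epsilon)$ and
$$\cV(s):=\EE\|f_s-\EE f_s\|_2^2,\qquad N(s):=\EE\,\epsilon^Tf_s .$$
These functions are smooth, $\cV(1)=\cV$ and $N(1)=\df$. Moreover $\EE f_s=\mu(s)-\nu$.

Fix $s$, write $P:=P(\mu(s)+s\epsilon)$, and let a dot denote the derivative in $s$. Almost surely $\dot f_s=P(\dot\mu+\epsilon)$. The difference quotients are locally bounded by a constant plus $\|\epsilon\|_2$, so we may differentiate under the expectation. In particular $\EE\dot f_s=\dot\mu$. The derivative of $f_s-\EE f_s$ is thus
$$W:=\dot f_s-\dot\mu,\qquad \EE W=0 .$$
The vector $\epsilon-W=(I-P)(\dot\mu+\epsilon)$ is orthogonal to both $f_s$ and $\dot f_s$, and it has mean zero. Therefore
$$\EE(f_s-\EE f_s)^T(\epsilon-W)=0,\qquad\EE W^T(\epsilon-W)=0 .$$
The first identity gives
\begin{equation}\label{Vdot.equation}
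\dot\cV(s)=2\,\EE(f_s-\EE f_s)^TW=2N(s).
\end{equation}

Let $S$ index the first basis (in some fixed order) of the range of $P$ among the columns of $X$. By (\ref{Stein.equation}), $\EE|S|=N(s)/s$. The vector $W$ lies in the span of $\{X_j\}_{j\in S}$ and the non-random vector $w:=\dot\mu$. So the second identity and Lemma \ref{union.lemma} give
$$\dot N(s)=\EE\,\epsilon^TW=\EE\big(2\epsilon^TW-\|W\|_2^2\big)\le\EE\|Q_S\epsilon\|_2^2\le\frac{2\ell N(s)}{s}+3 .$$
With $\xi:=3/(2\ell-1)$, this says that $s^{-2\ell}(N(s)+\xi s)$ is non-increasing. Hence
$$N(s)\ge(\df+\xi)s^{2\ell}-\xi s,\qquad0<s\le1 .$$
Define $s_1$ by $s_1^{2\ell+1}=\xi/(\df+\xi)$ and integrate (\ref{Vdot.equation}) over $[s_1,1]$. Since $\cV(s_1)\ge0$ and $\int_{s_1}^1s\,ds\le\log(1/s_1)$, we find
$$(\ell+1/2)\,\cV\ge\df-\xi\log(1+\df/\xi).$$
If $\df\ge1/2$, then $\df/\xi\ge v$. As $u^{-1}\log(1+u)$ is decreasing, the right-hand side is then at least $\df\,(1-v^{-1}\log(1+v))$. \eop

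\subsection{Proofs for Section \ref{lower.section}}

{\bf Proof of Theorem \ref{lower.theorem}.} We may assume $\cB>0$.

Suppose first that $\df<1/2$. By (\ref{Stein.equation}), $\df$ is the expected rank of $P(Y)$, so $\hat f=0$ with probability at least $1/2$. Lemma \ref{basic.lemma} gives $\cR\ge\|f^0\|_2^2/2\ge M^2\cB/2$. This suffices, because $\rho_p(M)\le M/(G_p-1)\le M/2$.

Now let $\df\ge1/2$ and $x:=\|\bar\Delta\|_2/\sqrt{\cB}$. Then $\cR=x^2\cB+\cV$. If $x\ge1$ we are done. Otherwise use the Cauchy--Schwarz inequality, Lemma \ref{basic.lemma} and Theorem \ref{df.theorem}:
$$(1-x)(M-x)\cB\le(\bar\Delta+r^*)^T(\bar\Delta+Mr^*)\le(G_p-1)\cV .$$
The result follows from the definition of $\rho_p(M)$. \eop

{\bf Proof of Theorem \ref{n.theorem}.} We may assume $\cB>\cR$. Lemma \ref{basic.lemma} with $M=1$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{ratio.equation}
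\cB\le\big(\|\bar\Delta\|_2+\sqrt{\df-\cV}\big)^2\le\big(\|\bar\Delta\|_2^2+\cV\big)\frac{\df}{\cV}=\cR\,\frac{\df}{\cV}.
\end{equation}
Let $\bar P:=\EE P(Y)$ and $q:=f^{0T}\bar Pf^0/\|f^0\|_2^2$. Since $\hat f$ is in the range of $P(Y)$ and $\|f^0\|_2^2\ge\cB$,
$$1-q=\frac{\EE\|(I-P(Y))f^0\|_2^2}{\|f^0\|_2^2}\le\frac{\cR}{\cB}.$$
By (\ref{Stein.equation}) and Bessel's inequality, $\cV$ is at least the squared Frobenius norm of $\bar P$. The trace of $\bar P$ is $\df$. Looking at the diagonal in an orthonormal basis that starts with $f^0/\|f^0\|_2$, we get for $n\ge2$
$$\cV\ge q^2+\frac{(\df-q)^2}{n-1}.$$
It follows that
$$q\,\df\le q^2+\frac{\sqrt n-1}{2}\,q^2+\frac{(\df-q)^2}{2(\sqrt n-1)}\le\frac{\sqrt n+1}{2}\,\cV .$$
The same bound holds for $n=1$, where $\df=q$. With (\ref{ratio.equation}) we arrive at $\cB/\cR-1\le q\,\cB/\cR\le(\sqrt n+1)/2$. \eop

{\bf Proof of Corollary \ref{comp.corollary}.} We recall why $\cB$ has the value found in \cite{vdG18}. Let $\Gamma^2:=s_0/\hat\kappa^2(S_0)$. For every $h\in\R^p$,
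$$\|Xh\|_2^2+2\lambda(\|\beta^0-h\|_1-\|\beta^0\|_1)\ge\|Xh\|_2^2-2\lambda\Gamma\|Xh\|_2\ge-\lambda^2\Gamma^2 .$$
Under our assumption equality holds at $h=\lambda\Gamma^2b^*$. So $\beta^*=\beta^0-\lambda\Gamma^2b^*$ is a noiseless solution, $\cB=\lambda^2\Gamma^2$, and $\beta^0$ has margin $M$. Apply Theorem \ref{lower.theorem}. \eop

\subsection{Proof of the lemma in Section \ref{example.section}}

{\bf Proof of Lemma \ref{example.lemma}.} The vector $\beta^*=(1-\lambda/(\delta b))\beta^0$ has residual $(\lambda/\delta)U$, and so it satisfies (\ref{KKT.equation}) for $y=f^0$. This step does not use that the $V_j$ are mutually orthogonal.

In the noisy case, choose $q\in[-1,1]$ with $q\delta\|\gamma\|_1=b+U^T\epsilon$. Give the columns $\delta U\pm V_j$ the coefficients $(q|\gamma_j|\pm\gamma_j)/2$. Their $\ell_1$-norm is $\|\gamma\|_1$ and their fit is $(b+U^T\epsilon)U+\sum_j\gamma_jV_j$. The residual $r$ has $U^Tr=0$, $|V_j^Tr|\le\lambda$ and $\gamma_jV_j^Tr=\lambda|\gamma_j|$. Thus (\ref{KKT.equation}) holds. \eop

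\subsection{Proofs for Section \ref{tight.section}}

We use the usual duality gap bound: for all $\tilde\beta$ and all $r\in K$,
\begin{equation}\label{gap.equation}
\|\hat f-X\tilde\beta\|_2^2\le\|Y-X\tilde\beta-r\|_2^2+2\big(\lambda\|\tilde\beta\|_1-r^TX\tilde\beta\big).
\end{equation}
Indeed, the Lasso criterion at $\tilde\beta$ exceeds its minimum by at least the left-hand side, and the minimum is at least $2r^TY-\|r\|_2^2$.

All three theorems rest on the next lemma. We write $L:=\log p$.

\begin{lemma}\label{construction.lemma}
Let $L\to\infty$ with $L=o(n)$. Let $k\to\infty$ with $k\le n^{3/4}$ and $\log k=o(L)$, and suppose that $kL/n$ tends to $0$ or to $\infty$. Put
$$T:=1+\frac kL+\frac{k^2}{n}.$$
Let $M\ge1$ and $0<x<1$ with $xk/T\to\infty$. There are fair designs, tuning parameters and vectors $\beta^0$ with $s_0=2$ and margin $M$ such that
$$\cB=\frac{k}{(1-x)(M-x)},\qquad\cR\le(1+o(1))(x^2\cB+T).$$
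\end{lemma}

{\bf Proof of Lemma \ref{construction.lemma}.}

$\circ$ {\it The design.} We use (\ref{design.equation}) with $m=\lfloor p/2\rfloor$. The $V_j$ are drawn independently and uniformly from the unit sphere of $U^\perp$, which has dimension $d:=n-1$. After normalization the design is almost surely fair. Until the last step, probabilities refer to the design and the noise together.

Write $\epsilon=\epsilon_UU+\zeta$ with $\zeta\perp U$. Let $u:=\zeta/\|\zeta\|_2$ and $g_j:=\sqrt d\,V_j^Tu$. The $g_j$ are independent with density $c_d(1-g^2/d)^{(d-3)/2}$, where $c_d\to1/\sqrt{2\pi}$. This density is $\exp[-(1+o(1))g^2/2]$ when $g\to\infty$ and $g^2=o(d)$. Its logarithmic derivative is at most $-g$ for $\sqrt3\le g<\sqrt d$. Consequently, for fixed $0<\eta<1$,
$$m\tau\,\EE(|g_1|-\tau)_+=p^{\mp\eta+o(1)}\qquad\mbox{at }\tau^2=2(1\pm\eta)L .$$
Since $k=p^{o(1)}$, there is by continuity a $\tau$ with
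$$\tau^2\sim2L,\qquad a:=m\,\EE(|g_1|-\tau)_+=k/\tau .$$
With $\cB$ the number in the statement, set
$$\lambda:=\frac{\tau}{1-x},\qquad\delta:=\frac{\lambda}{\sqrt{\cB}},\qquad b:=M\sqrt{\cB}.$$
As in the proof of Lemma \ref{example.lemma}, $\beta^*=(1-1/M)\beta^0$ is a noiseless solution. So the margin is $M$ and the noiseless error is indeed $\cB$. We record that
\begin{equation}\label{param.equation}
\delta a=(M-x)\sqrt{\cB}\ge\sqrt k,\qquad(\lambda-\tau)/\delta=x\sqrt{\cB}.
\end{equation}

$\circ$ {\it Thresholded noise.} Let $\gamma_j:=\sign(g_j)(|g_j|-\tau)_+$. By the bound on the logarithmic derivative, $\PP(|\gamma_1|>y)$ is at most $1/\tau$ times the density of $|\gamma_1|$ at $y>0$. Hence $\EE|\gamma_1|^{i+1}\le(i+1)\EE|\gamma_1|^i/\tau$ for $i\ge1$, and so
$$\EE\|\gamma\|_1=a,\qquad\EE\|\gamma\|_2^2\le2k/\tau^2,\qquad\EE\|\gamma\|_4^4\le24k/\tau^4 .$$
The inequalities of Chebyshev and Markov now give
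\begin{equation}\label{gamma.equation}
\begin{gathered}
\|\gamma\|_1=a(1+\cO_{\PP}(k^{-1/2})),\qquad\|\gamma\|_2^2\le(1+o_{\PP}(1))k/L,\\
\|\gamma\|_\infty=\cO_{\PP}(k^{1/4}/\sqrt L).
\end{gathered}
\end{equation}

Let $w:=\sum_j\gamma_jV_j=\alpha u+w^\perp$, where $\perp$ denotes the component orthogonal to $u$. Then
$$\alpha=(\tau\|\gamma\|_1+\|\gamma\|_2^2)/\sqrt d=(1+o_{\PP}(1))k/\sqrt n .$$
Given $\epsilon$ and the $g_j$, the $V_j^\perp$ are independent, uniformly oriented and of length at most one. Thus $\|w^\perp\|_2=\cO_{\PP}(\sqrt{k/L})$. Moreover
$$V_j^Tw^\perp-\gamma_j=-\gamma_jg_j^2/d+(V_j^\perp)^T\sum_{i\ne j}\gamma_iV_i^\perp .$$
The last sum has length at most $\|w^\perp\|_2+\|\gamma\|_2$. The spherical cap bound and a union bound show that, uniformly in $j$, its cosine with $V_j^\perp$ is $\cO_{\PP}(\sqrt{L/n})$ and $g_j^2=\cO_{\PP}(L)$. Therefore
$$\iota_0:=\max_j|V_j^Tw^\perp-\gamma_j|=\cO_{\PP}(\sqrt{k/n}).$$
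Now $a\sqrt{k/n}$ is of the order of the geometric mean of $k/L$ and $k^2/n$, and the ratio of these two tends to $0$ or $\infty$. So $a\iota_0=o_{\PP}(T)$. Since $\|w^\perp\|_2^2=\sum_j\gamma_jV_j^Tw^\perp\le\|\gamma\|_2^2+\iota_0\|\gamma\|_1$, we get
\begin{equation}\label{w.equation}
\|w\|_2^2\le k^2/n+k/L+o_{\PP}(T).
\end{equation}

$\circ$ {\it An approximate solution.} Let
$$t:=\frac{\delta a+\epsilon_U}{\delta\|\gamma\|_1}=1+\cO_{\PP}(k^{-1/2}),\qquad c:=\frac{\|\zeta\|_2-t\alpha}{\sqrt d}=1+\cO_{\PP}\Big(\frac1{\sqrt n}+\frac kn\Big).$$
We work on the event that $\gamma\neq0$ and $t,c>0$, whose probability tends to one. Let $\tilde\beta$ put the coefficient $t|\gamma_j|$ on the column $\delta U+\sign(\gamma_j)V_j$, for each $j$ with $\gamma_j\ne0$. By (\ref{param.equation}),
\begin{equation}\label{approx.equation}
X\tilde\beta-f^0=(\epsilon_U-x\sqrt{\cB})U+tw,\qquad Y-X\tilde\beta=\frac{\lambda-\tau}{\delta}\,U+\zeta-tw .
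\end{equation}
We have $V_j^T(\zeta-tw)=cg_j-tV_j^Tw^\perp$. Hence
$$\iota:=\max_j\big|V_j^T(\zeta-tw)-c(g_j-\gamma_j)\big|\le|c-t|\,\|\gamma\|_\infty+t\iota_0 .$$
Because $k\le n^{3/4}$ we have $|c-t|=o_{\PP}(k^{-1/4})$, and (\ref{gamma.equation}) gives $a\iota=o_{\PP}(T)$.

Let $\tau':=\max_j|V_j^T(\zeta-tw)|$. For all $j$ we have $|g_j-\gamma_j|\le\tau$, and $g_j-\gamma_j=\tau\,\sign(\gamma_j)$ when $\gamma_j\ne0$. So $|\tau'-c\tau|\le\iota$. Using $T/k\ge1/k+k/n\ge2/\sqrt n$, we find
$$|\tau'/\tau-1|\le|c-1|+a\iota/k=\cO_{\PP}(T/k)=o_{\PP}(x).$$
Thus $\tau'\le\lambda$ with probability tending to one, and then
$$r:=\frac{\lambda-\tau'}{\delta}\,U+\zeta-tw\in K .$$
For this $r$ the two terms in (\ref{gap.equation}) satisfy
$$\|Y-X\tilde\beta-r\|_2^2=\cB(\tau'-\tau)^2/\lambda^2=o_{\PP}(x^2\cB)$$
and
$$\lambda\|\tilde\beta\|_1-r^TX\tilde\beta=t\sum_j\big(\tau'|\gamma_j|-\gamma_jV_j^T(\zeta-tw)\big)\le2t\iota\|\gamma\|_1=o_{\PP}(T).$$

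$\circ$ {\it The mean prediction error.} Write
$$Z:=\|\hat f-f^0\|_2,\qquad D:=(\epsilon_U-x\sqrt{\cB})^2+T-1,\qquad A:=\EE D=x^2\cB+T\ge1 .$$
By (\ref{gap.equation}), (\ref{w.equation}) and (\ref{approx.equation}) there are $\eta_n\to0$ with $\PP(Z^2>D+\eta_nA)\le\eta_n$. Fix a fair realization of the design for which this holds conditionally. For large $n$, the median of $Z$ is then at most $2\sqrt A$ by Markov's inequality. As $Z$ is $1$-Lipschitz in $\epsilon$, Gaussian concentration gives $\EE Z^4=\cO(A^2)$. Hence
$$\cR=\EE Z^2\le A+\eta_nA+\sqrt{\eta_n\EE Z^4}=(1+o(1))A .$$
\eop

{\bf Proof of Theorem \ref{tight.theorem}.} Apply Lemma \ref{construction.lemma} with
$$k:=L\min\{\log L,\sqrt n/L\},\qquad x:=\max\{x_0,L^{-3/4}\},\qquad x_0:=M/(2L).$$
Then $kL/n\to0$ and $T\sim k/L$, and all conditions of the lemma are met. Up to a factor $1+o(1)$, the ratio $\cR/\cB$ is at most
$$x^2+\frac{(1-x)(M-x)}{L}\le L^{-3/2}+x_0^2+\frac{(1-x_0)M}{L}\sim\frac ML\Big(1-\frac M{4L}\Big).$$
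Since $G_p\sim L$, the last expression is asymptotic to $\rho_p(M)$. Theorem \ref{lower.theorem} gives the matching lower bound. \eop

{\bf Proof of Theorem \ref{lambda.theorem}.} After our rescaling, $\lambda^2=\cO(L)$. Repeat the previous proof with $n-1$ rows, at most $(p-1)/2$ columns and $k:=L^2\min\{\log L,n^{1/3}/L\}$. Now $T\sim k/L$ is of larger order than $1+\lambda^2$. We obtain a fair design $X$, a vector $\beta^0$ and some tuning parameter $\lambda'$. If $\lambda'=\lambda$ we are done.

Otherwise, add a coordinate with unit vector $U'$, and replace each $X_j$ by the two columns $cU'\pm\theta X_j$. Here $c,\theta>0$ and $c^2+\theta^2=1$, so the new design is fair. Let $\beta$ be a solution of the old problem for a response $y$, with residual $r$.

$\circ$ {\it Case $\lambda<\lambda'$.} Take $\theta=\lambda/\lambda'$. Lift $\beta$ by giving $cU'\pm\theta X_j$ the coefficients $\pm\beta_j/(2\theta)$. The fit is unchanged, and (\ref{KKT.equation}) holds in the new problem for the same $y$ and $r$. Lift $\beta^0$ in the same way. The margin and $\cB$ are preserved, and $s_0=4$. Since the fit is $1$-Lipschitz, the noise in the direction $U'$ increases $\sqrt{\cR}$ by at most $1$.

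$\circ$ {\it Case $\lambda>\lambda'$.} Choose $c$ and $\theta$ with $(1-c)/\theta=\lambda'/\lambda$, that is, $c\lambda+\theta\lambda'=\lambda$. Include $U'$ as a further column. Lift $\beta$ by giving $cU'+\sign(\beta_j)\theta X_j$ the coefficient $|\beta_j|/\theta$. For the response $y+y'U'$, give $U'$ the coefficient $y'-\lambda-c\|\beta\|_1/\theta$. If this is non-negative, then (\ref{KKT.equation}) holds with residual $r+\lambda U'$.

Lift $\beta^0$ in the same way and give $U'$ a true coefficient $b'>0$, so that $s_0=3$. For all large $b'$ the margin is $M$ and the noiseless error is $\cB+\lambda^2$. For each fixed noise vector and $b'$ large enough, the noisy error is the old one plus $(U'^T\epsilon-\lambda)^2$. By the Lipschitz property it is bounded by $(\sqrt{\cB+\lambda^2}+\|\epsilon\|_2)^2$. So by dominated convergence its mean is at most $\cR+\lambda^2+2$ for $b'$ large.

In both cases the noiseless error has not decreased, and the bound $(1+o(1))(x^2\cB+T)$ for the mean prediction error remains valid. We conclude as in the previous proof. \eop

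{\bf Proof of Theorem \ref{largep.theorem}.} By using fewer columns we may assume $L=o(n)$, while still $L/\sqrt n\to\infty$. Apply Lemma \ref{construction.lemma} with $k=\sqrt n$, $M=1$ and $x=n^{-3/8}$. Then $T\to2$, $\cB\sim\sqrt n$ and $x^2\cB\to0$. Hence $\cB/\cR\ge(1-o(1))\sqrt n/2$. Theorem \ref{n.theorem} gives the reverse inequality. \eop

\begin{thebibliography}{9}

\bibitem[Bellec(2018)]{Bellec18}
P.C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

\bibitem[Bellec and Zhang(2021)]{BZ21}
P.C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. {\it Annals of Statistics}, 49:1864--1903, 2021.

\bibitem[Dalalyan et~al.(2017)]{DHL17}
A.S. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. {\it Bernoulli}, 23:552--581, 2017.

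\bibitem[Tibshirani and Taylor(2012)]{TT12}
R.J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. {\it Annals of Statistics}, 40:1198--1232, 2012.

\bibitem[van de Geer(2017)]{vdG17}
S. van de Geer. Some exercises with the Lasso and its compatibility constant. arXiv:1701.03326, 2017.

\bibitem[van de Geer(2018)]{vdG18}
S. van de Geer. On tight bounds for the Lasso. {\it Journal of Machine Learning Research}, 19, 2018. Theorem numbers refer to arXiv:1804.00989.

\bibitem[Zou et~al.(2007)]{ZHT07}
H. Zou, T. Hastie and R. Tibshirani. On the ``degrees of freedom'' of the lasso. {\it Annals of Statistics}, 35:2173--2192, 2007.

\end{thebibliography}

\end{document}
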